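# Reused Data Are Worth Half a Fresh Sample in Learned Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided test (OST) of Kübler, Jitkrittum, Schölkopf and Muandet learns a combination of kernels and tests it on the same $n$ observations. In their experiments it outperformed data splitting at every split proportion. We ask how many fresh observations this second use of the data replaces, and show that the worst-case answer is $n/2$. In the Gaussian model underlying the test, at every level up to 0.05, OST is more powerful than learning on all $n$ observations and then testing on $n/2$ new ones. This holds for every number of kernels, every nonsingular covariance and every alternative, and neither sample size can be increased. Consequently, OST uniformly dominates a data split if and only if the split spends at least half of the sample on learning. No guarantee of this kind holds when a single kernel is selected from a list.

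## 1 Introduction

The power of a kernel test depends on its kernel, which is therefore usually learned from data. The simplest way to keep such a test valid is to learn on one part of the sample and test on the rest [1]. Both steps then work with fewer observations than are available.

Kübler et al. [2] showed that the split can be avoided for linear combinations of asymptotically normal statistics, such as linear-time estimates of the maximum mean discrepancy (MMD). Their one-sided test (OST) uses the whole sample for both steps and conditions its threshold on the outcome of learning. Conditioning discards information too, so it is not clear which approach should be more powerful. The evidence in [2] is experimental, and it favours OST for all split proportions tried.

We separate learning from testing by giving the competitor extra data. Suppose that it learns on the same $n$ observations as OST, so that it selects the same statistic, and then evaluates this statistic on new observations. *How many new observations does it need to catch up with OST?*

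At levels up to 0.05, it always needs more than $n/2$ (Theorem 1), and the constant $1/2$ is sharp (Theorem 2). This determines exactly which data splits OST dominates (Corollary 1). These are inequalities between power functions, valid in every dimension and at every signal strength.

## 2 Preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z=\Phi^{-1}(1-\alpha)$. The symbol $\chi_l$ denotes a chi variable with $l$ degrees of freedom, and $t_l$ is its $(1-\alpha)$-quantile. A cone $C$ has polar $C^\circ=\{w:\langle w,y\rangle\le0\ \forall y\in C\}$ and dual $C^*=-C^\circ$.

**The Gaussian model.** As in [2], the $d$ base statistics computed from $n$ observations are modelled as $\tau\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ known and positive definite. The factor $\sqrt n$ is absorbed into $\mu$. The null hypothesis is $\mu=0$, and alternatives satisfy $\mu\ge0$. Learning maximizes $\beta^\top\tau/(\beta^\top\Sigma\beta)^{1/2}$ subject to $\Sigma\beta\ge0$.

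Put $X=\Sigma^{-1/2}\tau$ and $\theta=\Sigma^{-1/2}\mu$, so that $X\sim\mathcal N(\theta,I_d)$. The learned direction and its statistic are
$$U(X)=\operatorname*{argmax}_{u\in C,\ \|u\|=1}\langle u,X\rangle,\qquad R=\langle U(X),X\rangle,$$
where $C=\Sigma^{-1/2}\mathbb R_+^d$. Note that $\theta\in C$. The constraint $\beta\ge0$ of [1] gives instead $C=\Sigma^{1/2}\mathbb R^d_+$ and $\theta\in C^*$.

To cover both, let $C$ be any pointed polyhedral cone with nonempty interior, and let $u_1,\dots,u_N$ be the unit generators of its extreme rays. The maximizer $U$ is almost surely unique, since a convex function is differentiable almost everywhere.

**Testing without splitting.** Let $L$ be the dimension of the face of $C$ whose relative interior contains $U$. This is the size of the active set in [2]. Let $W=X-RU$. If $L\ge2$, OST rejects when $R>t_L$. If $U=u_j$, it rejects when $R>q(v_j(W))$, where
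$$v_j(w)=\max_{i\ne j}\frac{\langle u_i,w\rangle}{1-\langle u_i,u_j\rangle},\qquad \bar\Phi(q(v))=\alpha\bar\Phi(v).$$
This is Algorithm 1 of [2], with $v_j(W)$ their $\mathcal V^-$. We denote its power by $\pi_{\rm OST}(\theta)$.

**Testing on fresh data.** Learning over the same cone on $an$ observations and applying a one-sided $z$-test to $bn$ independent observations has power
$$\pi_{a,b}(\theta)=\mathbb E\,\Phi\Big(\sqrt b\,\big\langle U(\sqrt a\,\theta+Z),\theta\big\rangle-z\Big),\qquad Z\sim\mathcal N(0,I_d).\tag{1}$$
The method SPLIT$p$ of [2] has $(a,b)=(p,1-p)$. We also allow $a+b>1$.

## 3 The value of reused data

We look for pairs $(a,b)$ that the full-sample test beats on every problem. The answer depends on the set of candidate statistics.

### 3.1 Choosing one base statistic

Besides OST, [2] proposes a test $\tau_{\rm base}$ that selects the largest standardized base statistic. For $\Sigma=I_d$, it rejects when the largest coordinate of $X$ exceeds $q(V)$, where $V$ is the second largest. Conditioning on a winner is known to be costly near ties [3]. The following elementary instance, proved in Appendix B.1, shows that reuse can have no value at all.

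**Proposition 1.** *Let $\Sigma=I_d$ and $\theta=(\kappa,\dots,\kappa)$ with $\kappa>0$. As $d\to\infty$, the power of $\tau_{\rm base}$ tends to $\alpha$. Selecting any base statistic and testing it on $bn$ fresh observations has power $\Phi(\kappa\sqrt b-z)$.*

### 3.2 Learning over a convex cone

Learning over a convex cone always leaves a fixed share of the sample for testing.

**Theorem 1.** *Let $0<\alpha\le0.05$, let $C\subset\mathbb R^d$ be a pointed polyhedral cone with nonempty interior, and let $\theta\in C\cup C^*$ be nonzero. Then*
$$\pi_{\rm OST}(\theta)>\pi_{a,b}(\theta)\qquad\text{for all } 0\le a\le1,\quad 0<b\le\tfrac12 .$$

The proof is in Appendix A. To see where the constant comes from, let $S=\langle U,\theta\rangle$ be the signal in the learned direction. Given $(U,W)$ with $L=l\ge2$, the law of $R$ is that of $\chi_l$ tilted by $e^{Sr}$. For large $l$, the variable $\chi_l$ is nearly normal with variance $1/2$, so it behaves like half a sample.

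Two difficulties separate this heuristic from the theorem. First, $\operatorname{Var}\chi_l<1/2$ for every $l$, so the Fisher information left at the null is *less* than that of half a sample. We show that the skewness of $\chi_l$ more than compensates at small levels.

Second, $S$ can be negative, and for small negative $S$ the conditional comparison goes the wrong way. We bound the conditional gain from below by its tangent at $S=0$. Two applications of the divergence theorem, one on the faces of $C$ and one on their normal cones, then show that the tangent has nonnegative average for each value of $L$.

The next result, proved in Appendix B.2, shows that the guarantee is sharp already for uncorrelated base statistics.

**Theorem 2.** *Let $\Sigma=I_d$, fix $\alpha\in(0,1)$ and $a,b,\kappa>0$, and let $d\to\infty$.*

1. *If $\theta=\kappa\sqrt{\pi/d}\,(1,\dots,1)$, then $\pi_{a,b}(\theta)\to\Phi(\kappa\sqrt b-z)$.*
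2. *If $\theta=(\kappa^2d/2)^{1/4}e_1$, then $\pi_{a,b}(\theta)\to\Phi(\kappa\sqrt{ab}-z)$.*

*In both cases $\pi_{\rm OST}(\theta)\to\Phi(\kappa/\sqrt2-z)$.*

Uniform dominance therefore requires $b\le1/2$ and $ab\le1/2$. In particular, neither coordinate of $(a,b)=(1,1/2)$ can be increased.

**Corollary 1.** *Let $0<\alpha\le0.05$ and $0<p<1$.*

1. *OST is at least as powerful as SPLIT$p$ for all $d$, $\Sigma$ and $\mu\ge0$ if and only if $p\ge1/2$.*
2. *For $p<1/2$, OST on $2(1-p)n$ observations is always at least as powerful as SPLIT$p$ on $n$ observations. No smaller factor has this property.*

Indeed, if OST has $\gamma n$ observations, the split corresponds to $(a,b)=(p/\gamma,(1-p)/\gamma)$. Both statements then follow from Theorem 1 and the first case of Theorem 2.

**Remark 1.** Some restriction on the level is necessary: Theorem 1 is false at $\alpha=1/2$ (Appendix B.3). We do not claim that 0.05 is the largest admissible level.

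## 4 Related work

The closest work is [2], which derives the null distribution of OST and compares powers by simulation. Aggregated kernel tests [4] also avoid splitting, with guarantees in the form of separation rates.

The cost of splitting was studied by Cox [5]. Fithian, Sun and Taylor [6] introduced leftover Fisher information and showed that split tests are typically inadmissible. Their improved test keeps the selection made on the training part, so it depends on the split. OST is a single test that selects on the whole sample, and their argument does not apply to it. Kim and Ramdas [7] found a loss of $\sqrt2$ in asymptotic signal-to-noise ratio when a quadratic statistic is replaced by a split one. The second case of Theorem 2 with $a=b=1/2$ is an instance of that phenomenon. Theorem 1 needs no high-dimensional limit and no condition on the spectrum of $\Sigma$.

Conditioning on the dimension of the selected face goes back to Bartholomew; see [8] for the history. Susko [9] showed that the resulting test improves on the use of a chi-square threshold that ignores the constraints. Præstgaard [10] proved that the unconditional likelihood ratio test for a cone dominates the omnibus chi-square test. Separation rates and high-dimensional power for that test are obtained in [11, 12]. We know of no earlier uniform power comparison between a conditional cone test and testing on fresh data.

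Our proof uses the standard decomposition of space by faces and normal cones [13], and counts sign changes in the manner of Karlin and Novikoff [14]. Identity (5) below is a weighted form of Minkowski's classical relation between the facet normals of a polytope.

## 5 Examples

The alternatives of Theorem 2 arise in kernel two-sample testing. Take $P=\mathcal N(0,I_d)$, $Q=\mathcal N(\delta,I_d)$ and $k_j(x,y)=x_jy_j$, with $\delta_j^2=2\theta_j/\sqrt n$. The summands of the linear-time MMD estimates are $(x_j-y_j)(x_j'-y_j')$. They are independent across $j$, with mean $\delta_j^2$ and variance tending to 4. For fixed $d$, the standardized base statistics therefore converge to $\mathcal N(\theta,I_d)$.

The table evaluates the limiting powers in Theorem 2 at $\alpha=0.05$ and $\kappa=2.6$.

| Signal | OST | SPLIT0.1 | SPLIT0.3 | SPLIT0.5 | SPLIT0.8 |
|---|---|---|---|---|---|
| Spread over all kernels | 0.577 | 0.794 | 0.702 | 0.577 | 0.315 |
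| In one kernel | 0.577 | 0.194 | 0.325 | 0.365 | 0.273 |

In the second row learning matters, and OST beats every split, as in the experiments of [2]. In the first row, a direction learned from pure noise is asymptotically as good as one learned from the data. Only the size of the test sample matters there, and SPLIT0.1 leads OST by more than 20 percentage points.

## 6 Conclusion

After learning over a polyhedral convex cone, the observations already used are worth at least half as many fresh ones, and in the worst case no more. The advantage of OST observed in [2] is thus a theorem for training fractions of at least one half. For every smaller fraction it can be reversed. We leave open the largest level at which Theorem 1 holds, and whether $ab\le1/2$ suffices for dominance when $a>1$.

## Broader impact

The results can guide sample-size planning, since a design that is adequate for SPLIT$p$ converts into one that is adequate for OST. They are exact in the Gaussian model. For kernel statistics, they rely on the same normal approximation as the calibration of the tests themselves.

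## A Proof of Theorem 1

We first reduce to $a=1$ and write the difference in power as a sum over selection events. Lemma 1 bounds each term from below, and Lemma 2 shows that these bounds have nonnegative averages. If $d=1$, then $v_1=-\infty$ and OST is the full-sample $z$-test, so the claim is immediate. Assume $d\ge2$.

**Notation:**

- $c=\sqrt b\in(0,1/\sqrt2]$ and $g(s)=\Phi(cs-z)$.
- $S=\langle U,\theta\rangle$, $B=\langle W,\theta\rangle$ and $s_j=\langle u_j,\theta\rangle$.
- $\rho(x)=\exp(\langle x,\theta\rangle-\|x\|^2/2)$.
- $N_F=C^\circ\cap F^\perp$ is the normal cone of a face $F$, and $N_j$ is that of the ray through $u_j$.
- Integrals over a polyhedron use Lebesgue measure on its affine hull, with unit mass for a point.

**Reduction to $a=1$.** Let $U_a=U(\sqrt a\,\theta+Z)$. Adding the optimality inequalities of $U_a$ and $U_1$ gives $(1-\sqrt a)\langle U_1-U_a,\theta\rangle\ge0$. By (1), $\pi_{a,b}\le\pi_{1,b}=\mathbb E_\theta\, g(S)$.

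**Selection events.** For $x\notin C^\circ$, the vector $RU$ is the Euclidean projection of $x$ onto $C$. This projection equals a given $y\in\operatorname{relint}F$ exactly when $x-y\in N_F$. For $x\in C^\circ$, the maximum is attained at some $u_j$, because a unit vector $\sum_i\beta_iu_i$ with $\beta_i\ge0$ has $\sum_i\beta_i\ge1$.

Write $x=ru_j+w$ with $w\perp u_j$. For $r>0$, the vector $u_j$ is selected exactly when $w\in N_j$, which is equivalent to $v_j(w)\le0$. For $r\le0$, it is selected exactly when $\langle u_i,x\rangle\le r$ for all $i$, that is, when $v_j(w)\le r$. Up to null sets,
$$\{U=u_j\}=\{ru_j+w: w\in N_j,\ r\ge v_j(w)\},$$
$$\{U\in\operatorname{relint}F\}=F+N_F\qquad(\dim F\ge2).$$
Polar coordinates in $\operatorname{span}F$ show that under the null, on $\{L=l\}$ with $l\ge2$, the conditional law of $R$ given $(U,W)$ is that of $\chi_l$.

For $l\ge1$ and $v\le0$, define
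$$K_l(s)=\mathbb E\big[(\mathbf 1\{\chi_l>t_l\}-g(s))\,e^{s\chi_l}\big],\qquad H(v,s)=\int_v^\infty(\mathbf 1\{r>q(v)\}-g(s))\,e^{sr}\phi(r)\,dr .$$
The likelihood ratio of $\theta$ against $0$ is $e^{RS+B-\|\theta\|^2/2}$. Hence
$$e^{\|\theta\|^2/2}(\pi_{\rm OST}-\pi_{1,b})=\sum_{l=2}^d\mathbb E_0\big[K_l(S)e^B;L=l\big]+(2\pi)^{-\frac{d-1}2}\sum_j\int_{N_j}H(v_j(w),s_j)\rho(w)\,dw.\tag{2}$$

**Lemma 1.** *Let $\alpha\le0.05$. There are constants $k_l>0$ and a function $\nu\ge0$ on $(-\infty,0]$, with $\nu(r)=O((1+|r|)\phi(r))$, such that for all $s\in\mathbb R$, $l\ge1$ and $v\le0$,*
$$K_l(s)\ge k_ls,\tag{3}$$
$$H(v,s)\ge\frac{k_1}2s+\int_v^0se^{rs}\nu(r)\,dr.\tag{4}$$

**Lemma 2.** *Let $\theta\in C\cup C^*$ be nonzero. Then $\mathbb E_0[Se^B;L=l]\ge0$ for every $l\ge2$. Moreover,*
$$A(r):=\sum_js_je^{rs_j}\int_{N_j}\mathbf 1\{v_j(w)\le r\}\rho(w)\,dw\ge0\quad\text{for all }r\le0,$$
*and $A(0)>0$.*

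*Proof of Theorem 1.* By (3) and Lemma 2, every term of the first sum in (2) is nonnegative. By (4) and Fubini's theorem, the sum over $j$ is at least
$$\frac{k_1}2A(0)+\int_{-\infty}^0A(r)\nu(r)\,dr>0.\qquad\square$$

### A.1 Proof of Lemma 2

If $\theta\in C^*$, then $S\ge0$, all $s_j\ge0$, and some $s_j>0$. All claims follow.

Now let $\theta\in C$. Consider a polyhedron $P\subset C^\circ$ that is full-dimensional in a linear subspace $E$. Let its facets $Q$ have outer unit normals $n_Q\in E$, and let $\theta_E$ be the projection of $\theta$ onto $E$. The divergence theorem for the field $\rho\,\theta_E$ gives
$$\sum_Q\langle n_Q,\theta\rangle\int_Q\rho=\int_P\big(\|\theta_E\|^2-\langle x,\theta\rangle\big)\rho(x)\,dx\ge0,\tag{5}$$
since $\langle x,\theta\rangle\le0$ on $C^\circ$. Gaussian decay removes the boundary term at infinity.

*Faces of dimension $l\ge2$.* The conditional law of $R$ and the form of the selection events give
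$$(2\pi)^{d/2}\,\mathbb E\chi_l\cdot\mathbb E_0[Se^B;L=l]=\sum_{\dim F=l}\int_F\langle y,\theta\rangle e^{-\|y\|^2/2}dy\int_{N_F}\rho .\tag{6}$$
For a facet $F'$ of $F$, let $n_{F',F}$ be its *inner* unit normal in $\operatorname{span}F$. The divergence theorem on $F$ yields
$$\int_F\langle y,\theta\rangle e^{-\|y\|^2/2}dy=\sum_{F'}\langle n_{F',F},\theta\rangle\int_{F'}e^{-\|y\|^2/2}dy .$$
After exchanging the sums, the right side of (6) becomes
$$\sum_{\dim F'=l-1}\ \int_{F'}e^{-\|y\|^2/2}dy\ \Bigg[\sum_{F\supset F',\ \dim F=l}\langle n_{F',F},\theta\rangle\int_{N_F}\rho\Bigg].$$

The cone $N_{F'}$ is full-dimensional in $F'^\perp$, and its facets are exactly the cones $N_F$ in the bracket. The vector $n_{F',F}$ lies in $F'^\perp$ and is orthogonal to $N_F$. It also lies in $F+\operatorname{span}F'$, so it has nonpositive inner product with every point of $N_{F'}$. It is therefore the *outer* unit normal of $N_{F'}$ along $N_F$. By (5), each bracket is nonnegative.

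*Rays.* For $r\le0$, let $P_r=\{x:\langle u_j,x\rangle\le r\ \forall j\}\subset C^\circ$. It has nonempty interior because $C$ is pointed. The part of its boundary with outer normal $u_j$ is $\{ru_j+w:w\in N_j,\ v_j(w)\le r\}$. There, $\rho(ru_j+w)=e^{rs_j-r^2/2}\rho(w)$. Thus (5) gives
$$e^{-r^2/2}A(r)=\int_{P_r}\big(\|\theta\|^2-\langle x,\theta\rangle\big)\rho(x)\,dx>0.\qquad\square$$

### A.2 Comparing chi and normal distributions

Fix $l\ge1$ and $c\in(0,1/\sqrt2]$. Write $t=t_l$, and let $f$ be the density of $\chi_l$. Let $G$ be standard normal, and let $Y=t+c(G-z)$, with density $f_Y$. Define
$$\Delta(r)=\mathbb P(\chi_l>r)-\mathbb P(Y>r),$$
so that $\Delta(t)=0$ and $\Delta'=f_Y-f$. On $(0,\infty)$, the function $\Lambda=\log(f/f_Y)$ satisfies
$$\Lambda''(r)=c^{-2}-1-(l-1)/r^2.\tag{7}$$
The comparison rests on the condition
$$\mathbb E(t-\chi_l)_+>c\,\mathbb E(z-G)_+,\qquad\text{equivalently}\qquad\int_{-\infty}^t\Delta<0.\tag{8}$$

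**Lemma 3.** *Suppose that (8) holds at a level $\alpha\in(0,1)$. Then there is $r_0\in(0,t)$ such that $\Delta$ is positive on $(-\infty,r_0)$, negative on $(r_0,t)$, and positive on $(t,\infty)$.*

*Proof.* For $l\ge2$, Rolle's theorem and (7) show that $\Lambda$ has at most three zeros, and $\Lambda(0+)=-\infty$. For $l=1$ it has at most two zeros, and $\Delta'$ may also change sign at $0$. In either case $\Delta'$ has finitely many zeros and at most three sign changes. It is positive on $(-\infty,0)$ and negative near $+\infty$.

Since $\Delta(\pm\infty)=0$, the function $\Delta$ is positive on its first and last intervals of monotonicity. By (8), it is negative somewhere to the left of $t$. It therefore has exactly two zeros and is negative between them. The larger zero is $t$. The smaller is positive, because $\Delta>0$ on $(-\infty,0]$. $\square$

We also need the classical bounds on $m_l=\mathbb E\chi_l$:
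$$\sqrt{l-1/2}<m_l<l/\sqrt{l+1/2}.\tag{9}$$
To verify them, use $m_lm_{l+1}=l$. Replacing $l$ by $l+2$ multiplies $m_l^2/(l-1/2)$ by $1-1/(2l^3+3l^2)<1$, and $m_l^2/(l-1/2)\to1$. This proves the lower bound. The upper bound follows from $m_l=l/m_{l+1}$.

**Lemma 4.** *Condition (8) holds for all $l\ge1$, $\alpha\le0.05$ and $c\le1/\sqrt2$.*

*Proof.* It suffices to take $c=1/\sqrt2$.

*Reduction to $\alpha=0.05$.* Regard $t$ as a function of $z$, and let $J(z)=\mathbb E(t-\chi_l)_+-c\,\mathbb E(z-G)_+$. Then
$$J'(z)=\Phi(z)\big(\phi(z)/f(t)-c\big).$$
Wherever $J>0$, Lemma 3 gives $\Delta'(t)\ge0$. This means $f(t)\le\phi(z)/c$, so $J'\ge0$ there. Once positive, $J$ thus stays positive as $z$ increases.

From now on $\alpha=0.05$ and $z=1.64485\ldots$, so that
$$c\,\mathbb E(z-G)_+=\frac{0.95z+\phi(z)}{\sqrt2}<1.178,\qquad c\,\mathbb E[G\mid G>z]=\frac{\phi(z)}{0.05\sqrt2}>1.455.$$

*The cases $l\le3$.* For $l=1$ we have $t=1.95996\ldots$ and
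$$\mathbb E(t-\chi_1)_+=0.95t-2(\phi(0)-\phi(t))>1.180.$$
For $l=2,3$, use $\mathbb E(t-\chi_l)_+\ge t_l-m_l$. We have $t_2-m_2>2.447-1.254$ and $t_3-m_3>2.795-1.596$, and both differences exceed $1.19$.

*The case $l\ge4$.* Put $\varepsilon=l^{-1/2}\le1/2$ and $m=\sqrt l-0.225\varepsilon$. By (9),
$$m_l<\sqrt l-\varepsilon\big(\tfrac14-\tfrac3{32}\varepsilon^2\big)<m.$$
The log density ratio of $\chi_l-m$ to $cG$ is $\Lambda_0(y)=\log(\sqrt\pi f(m+y))+y^2$. It is convex for $y\ge0$, because $m^2>l-1$.

We claim that $\Lambda_0(y)>0$ for $y\ge1.455$. Set $x=y-0.225\varepsilon$ and $u=x\varepsilon$. Then $x\ge1.3425$ and $x^2>1.8$. Stirling's inequality gives
$$2^{l/2-1}\Gamma(l/2)\le\sqrt\pi\,l^{(l-1)/2}e^{-l/2+1/(6l)}.$$
Substituting this and $m+y=\sqrt l(1+u)$ into the chi density yields
$$\Lambda_0(y)\ge l\Big[\log(1+u)-u+\frac{u^2}2\Big]-\log(1+u)+0.45u-0.117\varepsilon^2 .\tag{10}$$
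By Jensen's inequality,
$$l\Big[\log(1+u)-u+\frac{u^2}2\Big]=l\int_0^u\frac{w^2\,dw}{1+w}\ge\frac{x^2u}{3(1+0.75u)}\ge\frac{0.6u}{1+0.75u}.$$
Since $(1+u)(1+0.3u)^2\ge(1+0.75u)^2$, we also have
$$\log(1+u)\le\frac u{\sqrt{1+u}}\le0.4u+\frac{0.6u}{1+0.75u}.$$
Thus (10) gives $\Lambda_0(y)\ge\varepsilon(0.05x-0.117\varepsilon)>0$, as claimed.

For every $y\ge cz$, we have $\mathbb E[cG\mid cG>y]>1.455$. A second application of Jensen's inequality gives
$$\frac{\mathbb P(\chi_l-m>y)}{\mathbb P(cG>y)}=\mathbb E\big[e^{\Lambda_0(cG)}\mid cG>y\big]\ge\exp\Lambda_0\big(\mathbb E[cG\mid cG>y]\big)>1 .$$
Hence $t>m+cz$ and $\mathbb E(\chi_l-m-cz)_+>c\,\mathbb E(G-z)_+$. Therefore
$$\begin{aligned}\mathbb E(t-\chi_l)_+&\ge\mathbb E(m+cz-\chi_l)_+\\&=m+cz-m_l+\mathbb E(\chi_l-m-cz)_+\\&>cz+c\,\mathbb E(G-z)_+=c\,\mathbb E(z-G)_+.\qquad\square\end{aligned}$$

### A.3 Proof of Lemma 1

*Proof of (3).* We keep the notation of A.2. By Lemma 4, condition (8) and the conclusion of Lemma 3 hold.

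Lemma 4 with $c=1/\sqrt2$ also gives $\mathbb E(t-\chi_l)_+>z/\sqrt2>1$, whereas $\operatorname{Var}\chi_l<1/2$ by (9). This forces $t>m_l>\sqrt{l-1/2}$. In particular $t>c$, and by (7), $\Lambda$ is convex on $[t,\infty)$.

Tilting the law of $Y$ by $e^{sr}$ gives $\mathcal N(t+c(cs-z),c^2)$, which puts mass $g(s)$ on $(t,\infty)$. Thus $\mathbb E[(\mathbf 1\{Y>t\}-g(s))e^{sY}]=0$. Subtract this from $K_l(s)$ and integrate by parts on each side of $t$, using $\Delta(t)=0$. The result is
$$K_l(s)=s\big[(1-g(s))I_+(s)+g(s)I_-(s)\big],\tag{11}$$
where
$$I_+(s)=\int_t^\infty e^{sr}\Delta(r)\,dr,\qquad I_-(s)=-\int_{-\infty}^te^{sr}\Delta(r)\,dr.$$
Both $I_+(0)$ and $I_-(0)$ are positive. Set $k_l=(1-\alpha)I_+(0)+\alpha I_-(0)$. We bound the two terms of (11) separately.

On $(-\infty,t)$, both $-\Delta(r)$ and $s(e^{sr}-e^{sr_0})$ have the sign of $r-r_0$, for $s\ne0$. Also, $g(s)e^{sr_0}$ is increasing and equals $\alpha$ at $0$. Therefore
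$$s\,g(s)I_-(s)\ge s\,g(s)e^{sr_0}I_-(0)\ge s\,\alpha I_-(0).\tag{12}$$

For the other term, we first show that $\Delta/f_Y$ is nondecreasing on $[t,\infty)$. For $\eta>0$, let $D=\Delta-\eta f_Y$. Then
$$D'(r)/f_Y(r)=1+\eta(r-t+cz)/c^2-e^{\Lambda(r)}.$$
This function is concave on $[t,\infty)$ and tends to $-\infty$. Since $D(t)<0=D(\infty)$, it follows that $D$ decreases on a possibly empty initial interval, then increases, and then decreases to $0$. So $\{r\ge t:\Delta(r)/f_Y(r)>\eta\}$ is a right half-line for every $\eta>0$. Together with $\Delta\ge0$ on $[t,\infty)$, this proves the monotonicity.

Now $(\log I_+)'(s)$ is the mean of $\mathcal N(t+c(cs-z),c^2)$ reweighted by the nondecreasing function $\mathbf 1\{r>t\}\Delta(r)/f_Y(r)$. Such a reweighting cannot lower the mean, and the reweighted law is supported on $[t,\infty)$. Using $t>c$ and the standard bound $\phi(x)/\bar\Phi(x)\le1+x_+$, we get
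$$(\log I_+)'(s)\ge t+c(cs-z)_+\ge c\,\frac{\phi(cs-z)}{\bar\Phi(cs-z)}=-\big(\log(1-g)\big)'(s).$$
Hence $(1-g)I_+$ is nondecreasing, and $s(1-g(s))I_+(s)\ge s(1-\alpha)I_+(0)$. Adding (12) proves (3).

*Proof of (4).* Since $q(0)=t_1$, we have $H(0,s)=K_1(s)/2\ge k_1s/2$. Put $\delta(v)=q(v)-v$. Differentiating $H$ and using $\phi(q(v))q'(v)=\alpha\phi(v)$ gives
$$-\partial_vH(v,s)=\phi(v)e^{sv}\big(\alpha e^{s\delta(v)}-g(s)\big).$$

By log-concavity, $g(s)\le\alpha e^{s\delta_0}$ with $\delta_0=c\phi(z)/\alpha$. Mills' inequality and $z^2>1+\sqrt2$ give, for $v\le0$,
$$0<\delta_0\le(z+1/z)/\sqrt2\le z\le q(v)\le\delta(v).$$
Since $se^{sx}\ge s$ for all $x\ge0$ and all real $s$,
$$\alpha e^{s\delta(v)}-g(s)\ge\alpha\int_{\delta_0}^{\delta(v)}se^{sx}dx\ge\alpha s\,(\delta(v)-\delta_0).$$
Integrating the resulting bound on $-\partial_vH$ from $v$ to $0$ proves (4) with $\nu(r)=\alpha\phi(r)(\delta(r)-\delta_0)$. The growth bound on $\nu$ follows from $q(r)\le t_1$. $\square$

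## B Other proofs

### B.1 Proof of Proposition 1

Every base statistic has mean $\kappa$, which gives the power on fresh data.

Given the winning index and the other coordinates, the maximum is $\mathcal N(\kappa,1)$ truncated to $(V,\infty)$. Write $\lambda=\phi/\bar\Phi$. The conditional power of $\tau_{\rm base}$ is
$$\exp\Big(-\int_V^{q(V)}\lambda(r-\kappa)\,dr\Big),\qquad\text{while}\qquad\int_V^{q(V)}\lambda(r)\,dr=\log\frac1\alpha .$$
As $d\to\infty$, $V\to\infty$ in probability. Since $\lambda(r-\kappa)/\lambda(r)\to1$ as $r\to\infty$, the conditional power tends to $\alpha$ in probability. Bounded convergence completes the proof. $\square$

### B.2 Proof of Theorem 2

Here $C=\mathbb R^d_+$. With probability tending to one, $U=X_+/\|X_+\|$ and $L=\#\{i:X_i>0\}\ge2$. In both cases $L/d\to1/2$ in probability. Since $t_l^2=l+z\sqrt{2l}+o(\sqrt l)$, OST rejects when
$$T_d:=d^{-1/2}\sum_{i=1}^d(X_i^2-1)\mathbf 1\{X_i>0\}>z+o_P(1).$$
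The $i$-th summand has mean $\theta_i\phi(\theta_i)+\theta_i^2\Phi(\theta_i)$. As $\theta_i\to0$, its variance tends to 1 and its fourth moment stays bounded.

In case 1, $\mathbb ET_d\to\kappa/\sqrt2$, and Lyapunov's theorem gives $T_d\Rightarrow\mathcal N(\kappa/\sqrt2,1)$. In case 2, the first summand contributes $\kappa/\sqrt2+o_P(1)$ to $T_d$. The others have their null distribution, so the limit is the same. This proves the claim for OST.

For the test on fresh data, let $X'=\sqrt a\,\theta+Z$. In both cases $\|X'_+\|/\sqrt d\to1/\sqrt2$ in probability. Also, $\langle X'_+,\theta\rangle/\sqrt d$ tends in probability to $\kappa/\sqrt2$ in case 1 and to $\kappa\sqrt{a/2}$ in case 2. So $\langle U(X'),\theta\rangle$ tends to $\kappa$ and to $\kappa\sqrt a$, respectively. Bounded convergence in (1) finishes the proof. $\square$

### B.3 Proof of Remark 1

Let $\alpha=b=1/2$. Let $C\subset\mathbb R^2$ be a wedge with half-angle $\omega<\pi/2$ and unit bisector $e$, and take $\theta=\varepsilon e$. Identity (2) holds at every level. We have $K_2(0)=H(v,0)=0$, and $\partial_sH(v,0)$ is bounded. Also $s_j=\varepsilon\cos\omega$ and $\mathbb E_0[\langle U,e\rangle;L=2]=\sin\omega/\pi$. The derivative of $\pi_{\rm OST}-\pi_{1,1/2}$ at $\varepsilon=0$ is therefore
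$$K_2'(0)\,\frac{\sin\omega}\pi+O(\cos\omega).$$
With $t_2=\sqrt{2\log2}$,
$$K_2'(0)=\frac{t_2}2+\sqrt{2\pi}\,\bar\Phi(t_2)-\frac12\sqrt{\frac\pi2}-\frac1{2\sqrt\pi}=-0.020\ldots<0 .$$
Hence $\pi_{\rm OST}<\pi_{1,1/2}$ for $\omega$ close to $\pi/2$ and small $\varepsilon>0$. $\square$
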